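\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\vv}{\mathbf{v}}
\newcommand{\DI}{\text{DI}}
\newcommand{\vol}{\operatorname{vol}}

\title{\bf Small Types Guarantee Swap Stability\\ in Schelling Games on Bounded-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a swap Schelling game, agents of several types fill the nodes of a connected graph, and two agents trade places if both obtain a larger fraction of neighbors of their own type. Equilibria may fail to exist for any number of types, but the degrees in the known counterexamples grow with the number of types. We show that this is unavoidable. If all agents are strategic, the maximum degree is at most $\Delta$, and no type contains more than a $\Delta^{-180}$ fraction of the agents, then an equilibrium exists and can be computed in polynomial time. A polynomial dependence on $\Delta$ is necessary. Under the same assumptions, the price of stability for the degree of integration is between $\Delta-1$ and $2\Delta^3$, whereas for two types it is linear in the number of agents even on trees of maximum degree three.
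\end{abstract}

\section{Introduction}
A city may be home to a great many communities, while each household has only a few neighbors. The standard model of how such households sort themselves is due to \citet{S71}. He placed agents of two types on a line or a grid, let them relocate when too few of their neighbors resembled them, and observed that mild individual preferences can produce sharp segregation.

Game-theoretic versions of this model, in which the agents are strategic and live on a graph, were proposed by \citet{CLM18} and \citet{E19}. We consider the \emph{swap games} of \citet{AEGV19}. Here, $n$ agents of $k$ types occupy all the nodes of a graph, and two agents exchange positions if this increases the fraction of same-type neighbors of each of them. Agarwal {\em et al.}~showed that for every $k\ge2$ there is a game with $k$ types of equal size that has no equilibrium. They also introduced the \emph{degree of integration}, which is the number of agents with a neighbor of another type. They proved that even the most integrated equilibrium can be a factor of $n/2$ away from the optimum, although on a line the loss is only a constant.

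The known guarantees of existence require the graph to be very close to regular. Equilibria exist on regular graphs \citep{Ech19}, on graphs whose degrees differ by at most one, on grids with four neighbors, and, for two types, on grids with eight neighbors \citep{BBLM20}. In general, deciding existence is NP-hard, even with two types and only strategic agents \citep{KBFN22}.

The counterexample of Agarwal {\em et al.}~suggests looking at the population instead. To rule out equilibria for $k$ types, it uses a node of degree about $k^2$. Is a growing degree necessary? In other words, \emph{does a sufficiently diverse population have a stable assignment on every graph of bounded degree, and can this assignment be integrated?} We are not aware of earlier work on this question.

\subsection{Our Contribution}
We answer both parts positively for games in which all agents are strategic. Suppose that the graph has maximum degree at most $\Delta$ and that every type has at most $n/\Delta^{180}$ agents. We show that an equilibrium exists and can be found in polynomial time (Theorem~\ref{thm:main}). The graph and the sizes of the types are otherwise arbitrary, and the equilibrium is exact. In particular, once $\Delta$ is fixed, a constant number of equal types suffices, however large the graph is.

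We have not optimized the exponent, and the result should be read as a qualitative one. Its polynomial form cannot be improved: we construct arbitrarily large games with $k$ equal types, maximum degree $O(k\log k)$, and no equilibrium (Theorem~\ref{thm:lower}).

In the equilibrium that we construct, at least $n/(2\Delta^3)$ agents have a neighbor of another type. Hence, for the games above, the integration price of stability is at most $2\Delta^3$, and we show that it is at least $\Delta-1$ (Theorem~\ref{thm:pos}). Bounded degree alone gives no such guarantee: with two equal types, the price of stability can be $n/4$ or more on trees of maximum degree three (Theorem~\ref{thm:comb}).

\subsection{Further Related Work}
The degree of integration has also been studied for two types of agents with single-peaked utilities \citep{BBLM22,FLMS23}. These agents prefer mixed neighborhoods, whereas ours always prefer more neighbors of their own type. If only adjacent agents may swap, equilibria exist on all trees \citep{BBLM20}.

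Our proofs use several earlier ideas. \citet{AEGV19} build integrated equilibria on a line out of small monochromatic blocks, and our lower bounds use their argument about agents at leaves. To find suitable blocks in a general graph, we take a local optimum of modularity \citep{NG04} with a resolution parameter \citep{RB06}. Such optima are known to be stable outcomes of a hedonic game \citep{AKMR18}. To assign types to the blocks, we adapt the switching argument that \citet{SS78} used for graph packing. Our requirement that certain pairs of types meet only once comes from harmonious colorings \citep{HK83}.

\section{Preliminaries}
A \emph{$k$-swap game} consists of a simple connected graph $G=(V,E)$ with $n$ nodes, called the \emph{topology}, and $n$ agents divided into $k\ge2$ nonempty \emph{types}. Type $i\in[k]$ has \emph{size} $n_i$, and we write $s=\max_i n_i$. An \emph{assignment} $\vv$ places exactly one agent at each node, and the type of a node is the type of its occupant. Throughout the paper all agents are strategic: the \emph{utility} of an agent is the fraction of her neighbors who have her type. A swap of two agents is \emph{profitable} if it strictly increases both utilities, which is possible only if their types differ. An assignment with no profitable swap is an \emph{equilibrium}.

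An agent is \emph{exposed} if one of her neighbors has another type, and the \emph{degree of integration} $\DI(\vv)$ is the number of exposed agents. For a game that has an equilibrium, consider the ratio of the maximum of $\DI$ over all assignments to its maximum over equilibria. The \emph{integration price of stability} of a family of games is the supremum of this ratio.

Let $d(x)$ be the degree of node $x$. For $C\subseteq V$, let $e(C)$ be the number of edges inside $C$, let $\vol(C)=\sum_{x\in C}d(x)$ be the \emph{volume} of $C$, and let $f_C(x)$ be the fraction of the neighbors of $x$ that lie in $C$. We denote by $\Delta\ge2$ an integer upper bound on the degrees, and set
$$\lambda=\Delta^3+1,\qquad M=2\Delta^3,\qquad L=M^{14}.$$
Note that $16\le M\le\Delta^4$.

\section{Existence of Equilibria}
Our main result is the following.

\begin{theorem}\label{thm:main}
Every $k$-swap game with maximum degree at most $\Delta$ and at most $n/\Delta^{180}$ agents of each type has an equilibrium $\vv$ with $\DI(\vv)\ge n/(2\Delta^3)$. Such an equilibrium can be computed in polynomial time.
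\end{theorem}

We need three lemmas. The first cuts the topology into small cells. If we think of $\vol(C)/\lambda$ as the price of belonging to cell $C$, it says that each node nearly maximizes its utility minus the price it pays.

\begin{lemma}\label{lem:cells}
In time polynomial in $n$ and $\Delta$, we can partition $V$ into \emph{cells} of volume at most $M$ such that, for all distinct cells $C,D$ and all $x\in C$,
\begin{equation}\label{eq:price}
f_D(x)-f_C(x)\le\frac{\vol(D)-\vol(C)+\Delta}{\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
For a partition of $V$, let $\Psi=\sum_C\big(2\lambda e(C)-\vol(C)^2\big)$. Starting from any partition, move single nodes to other parts, or to new empty parts, as long as this increases $\Psi$. Since $\Psi$ is a polynomially bounded integer, this takes polynomial time. Moving $x$ from $C$ to $D$ changes $\Psi$ by
$$2d(x)\Big(\lambda\big(f_D(x)-f_C(x)\big)-\big(\vol(D)-\vol(C)+d(x)\big)\Big).$$
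In the final partition this is never positive, which gives \eqref{eq:price}. Taking $D=\varnothing$ gives $\vol(C)\le\lambda f_C(x)+d(x)\le\lambda+\Delta\le M$.
\end{proof}

We would like to fill each cell with agents of one type, but the sizes of the types may not allow this. We therefore \emph{break} some cells into single nodes, which we call \emph{loose}. A \emph{piece} is an unbroken cell or a loose node. The \emph{cell graph} has the cells as its vertices, two of them being adjacent if an edge of $G$ joins them. The \emph{piece graph} $Q$ is defined in the same way. Both graphs have maximum degree at most $M$, and the distance between two pieces is at least the distance between the cells that contain them.

\begin{lemma}\label{lem:criterion}
Let $\vv$ be an assignment in which each piece is filled by a single type. Suppose that
\begin{itemize}
\item[(A)] distinct pieces at distance at most $2$ in $Q$ have different types, and
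\item[(B)] for all types $i\ne j$, either at most one edge of $Q$ joins types $i$ and $j$, or all such edges join unbroken cells, their ends of type $i$ all have the same volume, and their ends of type $j$ all have the same volume.
\end{itemize}
Then $\vv$ is an equilibrium and $\DI(\vv)\ge n/M$.
\end{lemma}

\begin{proof}
Suppose that the agents at nodes $x$ and $y$, of types $i$ and $j$, have a profitable swap. Let $C$ and $D$ be the pieces containing $x$ and $y$. By (A), the current utilities of these agents are $f_C(x)$ and $f_D(y)$. Both utilities are positive after the swap, so $y$ has a neighbor of type $i$ other than $x$, and $x$ has a neighbor of type $j$ other than $y$. By (A), all type-$i$ neighbors of $y$ lie in one piece $C'$, and all type-$j$ neighbors of $x$ lie in one piece $D'$.

Both $CD'$ and $C'D$ are edges of $Q$ that join types $i$ and $j$. If there is only one such edge, then $C=C'$ and $D=D'$, and each of these pieces has at least two nodes. Thus, in both cases of (B), all four pieces are unbroken cells, $\vol(C)=\vol(C')$ and $\vol(D)=\vol(D')$.

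Utilities are fractions with denominator at most $\Delta$, so each of the two agents gains at least $1/\Delta^2$. Their new utilities are at most $f_{C'}(y)$ and $f_{D'}(x)$. When we apply \eqref{eq:price} at $x$ and at $y$, the volumes cancel, and we obtain the contradiction
$$\frac{2}{\Delta^2}\le\big(f_{D'}(x)-f_C(x)\big)+\big(f_{C'}(y)-f_D(y)\big)\le\frac{2\Delta}{\lambda}<\frac{2}{\Delta^2}.$$

Finally, $Q$ is connected, so by (A) every piece contains an exposed agent. There are at least $n/M$ pieces.
\end{proof}

The next lemma will let us enforce these conditions without changing the number of agents of any type.

\begin{lemma}\label{lem:switch}
Consider a graph of maximum degree at most $M$ whose vertices are labeled, each label being used at most $\sigma$ times. Some labels are \emph{marked}, and each of these is used at most $L$ times. Let $F$ be a set of pairs of distinct labels such that, for every label $i$, at most $W$ vertices have a label $j$ with $\{i,j\}\in F$. Suppose that some vertices are \emph{fixed}, and the others are partitioned into \emph{bins} of at least $3M^2(W+3LM\sigma)$ vertices each. Then, in polynomial time, we can permute the labels within the bins so that every \emph{conflict} of the following kinds consists of fixed vertices only:
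\begin{itemize}
\item[(C1)] two vertices at distance $1$ or $2$ with the same label;
\item[(C2)] an edge whose pair of labels is in $F$;
\item[(C3)] two disjoint edges with the same pair of distinct labels, at least one of which is marked.
\end{itemize}
\end{lemma}

\begin{proof}
Given the current labeling, say that labels $i$ and $j$ \emph{clash} if $i=j$, or $\{i,j\}\in F$, or one of them is marked and some edge joins them. A marked label is joined to at most $LM$ labels, and any label is joined to at most $\sigma M$ marked labels. Hence, at most $g=W+3LM\sigma$ vertices have a label that clashes with a given one.

Let $u$ be a non-fixed vertex in a conflict, and let $i$ be its label. Choose a vertex $u'$ in the same bin, with label $j$ say, such that $j$ clashes with no label within distance $2$ of $u$, and $i$ clashes with no label within distance $2$ of $u'$. Each requirement excludes at most $(M^2+1)g$ vertices, so $u'$ exists. Since every label clashes with itself, $i\ne j$ and the distance between $u$ and $u'$ is at least $3$. Exchange their labels.

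Now neither $u$ nor $u'$ is in a conflict of kind (C1) or (C2). If $u$ was in a (C1) conflict before, the number of such conflicts has decreased. Otherwise, we claim that neither vertex is now in a (C3) conflict. Such a conflict cannot consist of an edge at $u$ or $u'$ and an unchanged edge, because the labels of the unchanged edge would have clashed. So it consists of edges $uw$ and $u'w'$. These have the same pair of labels only if $w$ has label $i$, in which case $u$ was in a (C1) conflict. This proves the claim, and so the total number of conflicts has decreased.

Thus the pair (number of (C1) conflicts, number of all conflicts) decreases lexicographically, and the process ends after polynomially many exchanges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix the cells given by Lemma~\ref{lem:cells}. We will construct an assignment that satisfies (A) and (B). By assumption, $n\ge M^{45}s$, and hence $k\ge M^{45}$. Let
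$$b=M^{28}s\le n/M^{17}.$$
Two cells are in the same \emph{class} if they have the same volume and the same number of nodes. There are at most $M^2$ classes and at least $n/M$ cells, so some class $A^*$ has at least $n/M^3$ cells. Let $m$ be the number of nodes in a cell of $A^*$.

A type is \emph{light} if its size is at most $L$, and \emph{heavy} otherwise. When we \emph{allocate} $r\ge1$ agents of a heavy type to a class whose cells have $m'$ nodes, these agents \emph{claim} $\lceil r/m'\rceil-1\le s$ cells of the class. They will fill this many cells completely, and we decide later which ones. The agents left over, of whom there are between $1$ and $M$, are \emph{spare}. Each heavy type will end up with exactly one allocation, so the heavy types have at most $Mn/L=n/M^{13}$ spare agents in total. All agents of light types are spare as well. The spare agents will occupy the loose nodes.

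Let $t$ be the number of agents of light types. We distinguish two cases.

\medskip\noindent
{\bf Case 1: $t\ge n/M^{10}$.}
Here there are enough light agents to surround everything that does not fit. Greedily choose a set $R$ of $\lfloor2n/M^{13}\rfloor\le|A^*|/(M^2+1)$ cells of $A^*$ at pairwise distance at least $3$ in the cell graph. A cell is \emph{available} if it is neither in $R$ nor adjacent to $R$. The unavailable cells contain at most $3n/M^{11}$ nodes.

Go through the classes that have at least $2b$ available cells. Allocate whole heavy types to the current class, one at a time, and move on when fewer than $s$ of its available cells are unclaimed. The heavy types run out before the classes do. Indeed, otherwise the claimed cells would have at least $n-3n/M^{11}-2M^3b>n-t$ nodes, which exceeds the number of heavy agents.

Every class that we used, except possibly the last, has at least $b$ claimed cells. If the last has fewer, its types have at most $2Mb$ agents in total, since a whole heavy type claims $q\ge1$ cells and has at most $M(q+1)\le2Mq$ agents. In that event, allocate these types to $A^*$ instead and give them cells of $R$. In each remaining class that we used, give the allocated types the available cells they claim, arbitrarily, and let these cells form a bin.

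Place each spare heavy agent at a node of her own unused cell of $R$. This is possible since $|R|\ge n/M^{13}+2Mb$. Break all cells that were not given to a type, and fill the $t$ empty loose nodes with the light agents. These $t\ge b$ nodes form one more bin. The pieces of heavy type within $R$ are fixed. They are at pairwise distance at least $3$, and all their neighbors have light types.

Apply Lemma~\ref{lem:switch} to $Q$ with $\sigma=s$, $F=\varnothing$, $W=0$, and the light types marked. The bins are large enough, as $b\ge9M^{17}s$. No conflict consists of fixed pieces only, so no conflict remains, and (A) holds. A pair of types that includes a light type occurs on at most one edge, since two such edges would give a (C1) or a (C3) conflict. An edge between heavy types joins two cells in bins, and all cells of a heavy type are in one class. Hence, (B) holds.

\medskip\noindent
{\bf Case 2: $t<n/M^{10}$.}
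Now some types may have to use cells of two classes. We will arrange that no type is adjacent to both kinds of cells of such a type. We will also make sure that two types that meet at a loose node meet nowhere else.

\medskip\noindent
{\em Step 1: Allocating the types.}
Going through the types from largest to smallest, form for each class $A$ a group $I_A$ of types with total size in $[M^2b,2M^2b)$. The types in the union $I$ of these disjoint groups are \emph{reserved}. They have at most $2M^4b\le2n/M^{13}$ agents in total, so they are all heavy. Their average size is at least $n/k$, so
\begin{equation}\label{eq:reserved}
|I|\le2k/M^{13}.
\end{equation}

For each class $A\ne A^*$ with at least $2b$ cells, allocate whole unreserved heavy types to $A$ until fewer than $s$ of its cells are unclaimed. These types do not run out: together they would claim at least $n-t-3n/M^{13}>n-n/M^3$ nodes, which is more than there are outside $A^*$. Allocate all remaining unreserved heavy types to $A^*$.

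Let $q_A$ be the number of cells claimed so far in class $A$. Choose $|A|-q_A<2b$ cells from each class $A\ne A^*$, and let $X$ be the set of all chosen cells.

\medskip\noindent
{\em Step 2: Filling $X$.}
Process the cells of $X$ one by one. Fill a cell of class $A$ with a type from $I_A$ that has more than half of its agents unplaced and does not yet occur within distance $2$ in the cell graph. The excluded types have total size at most $4Mb+M^2s<M^2b$, so a choice always exists.

Each reserved type $i$ still has more than $n_i/2-M$ unplaced agents. Allocate them to $A^*$. The cells they claim hold at least $n_i/2-2M\ge n_i/4$ agents. So the total number $p$ of cells claimed by reserved types satisfies $b\le p\le2n/M^{13}$.

Let $z$ be the number of spare agents. Every type has at least one, so $k\le z\le2n/M^{10}$. The nodes outside $A^*$ are exactly accounted for by $X$ and the claims of Step 1. Therefore,
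\begin{equation}\label{eq:count}
m|A^*|=m(q_{A^*}+p)+z.
\end{equation}
In particular, $z/m$ is an integer and $q_{A^*}\ge n/(2M^3)$.

\medskip\noindent
{\em Step 3: Choosing the bins.}
Let $h=M^4b\le n/M^{13}$. At most $2M^3b\le h$ cells are adjacent to $X$. If $0<q_A<3h$, make $A\setminus X$ an \emph{inner bin} for the types allocated to $A$. If $q_A\ge3h$, select unreserved types allocated to $A$ whose claims add up to a number in $[h,2h)$. Give them an inner bin that consists of this many cells of $A\setminus X$, including all those adjacent to $X$.

Let $Y$ consist of $X$, the inner bins, and all cells whose class has fewer than $n/M^7$ cells. Then $|Y|\le M^2(2b+3h+n/M^7)\le2n/M^5$. So at least $n/(2M^3)$ cells of $A^*$ are neither in $Y$ nor adjacent to $Y$. Among them we greedily find $p+z/m\le n/M^5$ pairwise non-adjacent cells. Let $p$ of these form the \emph{padding bin}, which is for the reserved types, and break the other $z/m$.

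In each class with $q_A\ge3h$, the remaining cells outside $X$ form an \emph{outer bin} for the remaining types allocated to that class. By construction and \eqref{eq:count}, the size of each bin equals the total claim of its types. Every bin has at least $b$ cells. Moreover:
\begin{itemize}
\item[(P1)] Every cell adjacent to a cell of $X$ is in $X$ or in an inner bin.
\item[(P2)] Every cell adjacent to a broken cell, or to a cell of the padding bin, is in an outer bin with at least $n/(2M^7)$ cells.
\end{itemize}
For (P2), note that such a cell is not in $Y$, is not broken, and is not in the padding bin. So it is in an outer bin of size at least $n/M^7-s-2h$.

\medskip\noindent
{\em Step 4: Filling the loose nodes.}
Place the spare agents arbitrarily on the $z$ loose nodes. For this step only, regard the loose nodes as a single bin, and regard every unbroken cell as fixed, with a dummy label of its own. Apply Lemma~\ref{lem:switch} to $Q$ with $\sigma=L$, all types marked, $F$ the set of pairs of reserved types, and $W=M|I|$. By \eqref{eq:reserved}, the required bin size is at most $6k/M^{10}+9M^{31}\le k\le z$. Afterwards, loose nodes of the same type are at distance at least $3$. Also, the edges between loose nodes have distinct pairs of types, and none of these pairs consists of two reserved types.

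So far we have filled $X$ and the loose nodes. Call an edge of $Q$ \emph{filled} if both its ends are filled, and \emph{special} if, in addition, at least one end is loose. By (P1) and (P2), the loose nodes are at distance at least $3$ from $X$. Edges inside $X$ join reserved types. So the following holds.
\begin{itemize}
\item[($*$)] The filled pieces satisfy (A), and the pair of types on a special edge occurs on no other filled edge.
\end{itemize}

\medskip\noindent
{\em Step 5: Filling the cells next to loose nodes.}
A \emph{border cell} is an unbroken cell adjacent to a loose node. There are at most $Mz\le2n/M^9$ border cells, and we fill them while maintaining ($*$). Let $w(C)$ be the largest size of the type of a loose neighbor of $C$. Each type has at most $L$ loose nodes, so
$$\sum_C w(C)\le\sum_i LMn_i=M^{15}n.$$
The \emph{load} of type $j$ is the sum of $w(C)$ over the border cells that it has filled so far. The type is \emph{saturated} if its load exceeds $M^{24}n_j$. Saturated types therefore have total size at most $n/M^9$. We will never give a cell to a saturated type, so all loads remain at most $2M^{24}s$.

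From now on, $F$ denotes the current set of pairs of types on special edges. For every type $i$ we have
\begin{equation}\label{eq:weight}
\sum_{j:\{i,j\}\in F}n_j\le LMs+M\cdot2M^{24}s\le3M^{25}s.
\end{equation}
The first term accounts for the edges at loose nodes of type $i$. The second accounts for its border cells $C$, each of which has at most $M$ loose neighbors, with types of size at most $w(C)$.

Process the border cells in order of non-increasing $w$. By (P2), the current cell $C$ lies in an outer bin with at least $n/(2M^7)$ cells. Fill $C$ with a type $j$ of this bin such that
\begin{itemize}
\item[(a)] $j$ is not saturated and has filled fewer cells than it claims;
\item[(b)] $j$ does not occur within distance $2$ of $C$ in $Q$;
\item[(c)] if a loose neighbor of $C$ has type $i$, then no filled edge joins $i$ and $j$;
\item[(d)] if a filled unbroken neighbor of $C$ has type $i$, then $\{i,j\}\notin F$.
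\end{itemize}
By ($*$), the filled neighbors of $C$ have distinct types, so the newly filled edges have distinct pairs of types. Together with (b)--(d), this shows that ($*$) is preserved.

To see that $j$ exists, we bound the total claim of the excluded types. It is at most $n/M^9+2n/M^9$ for (a), at most $M^2s$ for (b), and at most $3M^{26}s$ for (d), by \eqref{eq:weight}. For (c), let $i$ be the type of a loose neighbor of $C$. Every earlier border cell $C'$ has $w(C')\ge w(C)\ge n_i$, so type $i$ has filled at most $M^{24}+1$ border cells. It thus occupies at most $2M^{24}$ pieces outside $X$, and these are adjacent to at most $2M^{25}$ types. Filled edges at $X$ involve only reserved types, which are not candidates for $j$. Since $C$ has at most $M$ loose neighbors, (c) excludes a total claim of at most $2M^{26}s$. Altogether, the excluded types claim at most
$$3n/M^9+6M^{26}s<n/(2M^7)$$
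cells, so some type of the bin is not excluded.

\medskip\noindent
{\em Step 6: Completing the assignment.}
Fix all filled pieces and remove the border cells from their bins. Every bin still has at least $b$ cells. Fill each bin arbitrarily according to the outstanding claims of its types; all agents are now placed. Apply Lemma~\ref{lem:switch} to $Q$ with $\sigma=s$, no marked types, the set $F$ from Step 5, and $W=3M^{25}s$. This is allowed by \eqref{eq:weight} and because $9M^{27}s+9M^{17}s\le b$. The cells of a bin have equally many nodes, so the result is again an assignment.

By ($*$) and the lemma, (A) holds, and each pair in $F$ occurs on exactly one edge. Now consider a pair $\{i,j\}\notin F$. Every edge with a loose end is special, so the edges that join $i$ and $j$ join unbroken cells. We claim that their ends of type $i$ lie in one class. This is clear if $i$ is not reserved. If $i\in I_A$, then the cells of type $i$ lie in $X\cap A$ or in the padding bin. If $j$ is a type of an outer bin, then by (P1) all the ends in question are in the padding bin. Otherwise, by (P2), they are all in $X\cap A$. This proves the claim. The same argument applies to the ends of type $j$, so (B) holds.

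\medskip
In both cases every step takes polynomial time, and Lemma~\ref{lem:criterion} completes the proof.
\end{proof}

Next, we show that the permitted share of a type must decrease almost linearly in $\Delta$, even in arbitrarily large games. We first isolate an argument about leaves that appears in the proofs of \citet{AEGV19}.

\begin{lemma}\label{lem:leaf}
Suppose that, in an equilibrium, a leaf has type $i$ and its neighbor $x$ has type $j\ne i$. Then $x$ is the only node of type $j$ with a neighbor of type $i$. Consequently, fewer than $k^2$ nodes are adjacent to a leaf of another type.
\end{lemma}

\begin{proof}
Suppose that a node $y\ne x$ of type $j$ has a neighbor of type $i$. This neighbor is not the given leaf. If the agents at $y$ and at the leaf swap, the utility of the former rises to $1$, and that of the latter rises from $0$ to a positive value, a contradiction. So each ordered pair $(i,j)$ accounts for at most one node $x$.
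\end{proof}

\begin{theorem}\label{thm:lower}
For every $k\ge2$, there are arbitrarily large $k$-swap games with types of equal size and maximum degree $O(k\log k)$ that have no equilibrium.
\end{theorem}

\begin{proof}
Let $r$ be a large integer not divisible by $k$, let $a=\lceil r/(2k)\rceil$, and let $\ell$ be the least integer greater than $4k\ln(2ek)$. Start with a path on $r$ nodes. For each of $\ell$ independent uniformly random permutations $\pi$ of the nodes, add all edges $\{x,\pi(x)\}$, ignoring loops and repetitions. The probability that no edge joins two given disjoint sets of $a$ nodes is at most $(1-a/r)^{a\ell}\le e^{-a\ell/(2k)}$. There are at most $(er/a)^{2a}\le(2ek)^{2a}$ pairs of such sets. By the union bound, there is an outcome $H$ in which every such pair is joined by an edge.

Attach $k-1$ leaves to each node of $H$. The resulting topology has maximum degree at most $2\ell+k+1$, and its nodes are partitioned into $r$ stars of $k$ nodes each. Let every type have $r$ agents, and suppose that there is an equilibrium. Since $k$ does not divide $r$, some star has a center $x$ of type $j$ and a leaf of type $i\ne j$. By Lemma~\ref{lem:leaf}, fewer than $k^2$ stars contain more than one type. So each type completely fills at least $(r-k^3)/k\ge a$ stars. By the choice of $H$, the center of a star filled by $j$ is adjacent to the center of a star filled by $i$. The former is not $x$, which contradicts Lemma~\ref{lem:leaf}.
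\end{proof}

\section{Degree of Integration}
We now turn to the price of stability. When the types are small, it is bounded in terms of the degree alone, and it does grow with the degree.

\begin{theorem}\label{thm:pos}
The integration price of stability of swap games with maximum degree at most $\Delta$ and at most $n/\Delta^{180}$ agents of each type is between $\Delta-1$ and $2\Delta^3$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}, since at most $n$ agents can be exposed.

The lower bound is trivial for $\Delta=2$, so let $\Delta\ge3$. Let $k=\Delta^{180}$ and let $r$ be a multiple of $k$. Take a path $x_1,\dots,x_r$, attach $\Delta-2$ leaves to each of its nodes, and let all $k$ types have the same size. Giving type $i$ to $x_i$ and type $i+1$ to its leaves, modulo $k$, exposes all $(\Delta-1)r$ agents. An equilibrium exists by Theorem~\ref{thm:main}, and by Lemma~\ref{lem:leaf} every equilibrium exposes at most $r+k^2(\Delta-2)$ agents. The ratio of these two numbers tends to $\Delta-1$ as $r$ grows.
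\end{proof}

The linear lower bound of \citet{AEGV19} for two types uses nodes of linear degree. We conclude by showing that degree three suffices, so the assumption on the types in Theorem~\ref{thm:pos} cannot be dropped.

\begin{theorem}\label{thm:comb}
There are arbitrarily large $2$-swap games with types of equal size, on trees of maximum degree $3$, whose integration price of stability is at least $n/4$.
\end{theorem}

\begin{proof}
Take a path with an odd number $r\ge3$ of nodes and attach one leaf to each of them. There are $r$ red and $r$ blue agents. A proper $2$-coloring of this tree uses each color $r$ times and exposes all $n=2r$ agents.

Let $x$ be the middle node of the path. Color red the leaf of $x$, the path nodes to the left of $x$, and their leaves, and color all other nodes blue. The only blue node with a red neighbor is $x$, so a profitable swap must involve the agent at $x$. She would have utility $0$ after swapping with any red agent. Hence, this assignment is an equilibrium.

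Since $r$ is odd, in every equilibrium some leaf differs in color from its neighbor $y$. By Lemma~\ref{lem:leaf}, every edge between the two colors contains $y$. So at most four agents are exposed.
\end{proof}

\section{Conclusions and Open Problems}
We have shown that, on a topology of bounded degree, a population of strategic agents whose types are all sufficiently small can be placed in equilibrium with a constant fraction of the agents exposed. Theorem~\ref{thm:main} also holds if each agent's utility is capped at a tolerance threshold, since a swap that is profitable with the caps is profitable without them.

The main open question is quantitative. The number of equal types beyond which an equilibrium is guaranteed lies between $\Omega(\Delta/\log\Delta)$ and $\Delta^{180}$, and we expect the truth to be much closer to the lower bound. There is also a gap between $\Delta-1$ and $2\Delta^3$ for the integration price of stability. Our equilibria are constructed centrally, and we do not know whether the agents can reach an equilibrium by profitable swaps from an arbitrary assignment. Finally, it would be interesting to know whether the guarantee extends to populations with one large majority and many small minorities.

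\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2019)]{AEGV19}
A.~Agarwal, E.~Elkind, J.~Gan, and A.~A. Voudouris.
Swap stability in Schelling games on graphs. arXiv:1909.02421, 2019.

\bibitem[Avrachenkov et~al.(2018)]{AKMR18}
K.~E. Avrachenkov, A.~Y. Kondratev, V.~V. Mazalov, and D.~G. Rubanov.
Network partitioning algorithms as cooperative games. \emph{Computational Social Networks}, 5, 2018.

\bibitem[Bil\`o et~al.(2020)]{BBLM20}
D.~Bil\`o, V.~Bil\`o, P.~Lenzner, and L.~Molitor.
Topological influence and locality in swap Schelling games. arXiv:2005.02752, 2020.

\bibitem[Bil\`o et~al.(2022)]{BBLM22}
D.~Bil\`o, V.~Bil\`o, P.~Lenzner, and L.~Molitor.
Tolerance is necessary for stability: Single-peaked swap Schelling games. In \emph{IJCAI}, 2022.

\bibitem[Chauhan et~al.(2018)]{CLM18}
A.~Chauhan, P.~Lenzner, and L.~Molitor.
Schelling segregation with strategic agents. In \emph{SAGT}, 2018.

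\bibitem[Echzell et~al.(2019)]{Ech19}
H.~Echzell, T.~Friedrich, P.~Lenzner, L.~Molitor, M.~Pappik, F.~Sch\"one, F.~Sommer, and D.~Stangl.
Convergence and hardness of strategic Schelling segregation. In \emph{WINE}, 2019.

\bibitem[Elkind et~al.(2019)]{E19}
E.~Elkind, J.~Gan, A.~Igarashi, W.~Suksompong, and A.~A. Voudouris.
Schelling games on graphs. In \emph{IJCAI}, 2019.

\bibitem[Friedrich et~al.(2023)]{FLMS23}
T.~Friedrich, P.~Lenzner, L.~Molitor, and L.~Seifert.
Single-peaked jump Schelling games. arXiv:2302.12107, 2023.

\bibitem[Hopcroft and Krishnamoorthy(1983)]{HK83}
J.~E. Hopcroft and M.~S. Krishnamoorthy.
On the harmonious coloring of graphs. \emph{SIAM Journal on Algebraic and Discrete Methods}, 4:306--311, 1983.

\bibitem[Kreisel et~al.(2022)]{KBFN22}
L.~Kreisel, N.~Boehmer, V.~Froese, and R.~Niedermeier.
Equilibria in Schelling games: Computational hardness and robustness. In \emph{AAMAS}, 2022.

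\bibitem[Newman and Girvan(2004)]{NG04}
M.~E.~J. Newman and M.~Girvan.
Finding and evaluating community structure in networks. \emph{Physical Review E}, 69:026113, 2004.

\bibitem[Reichardt and Bornholdt(2006)]{RB06}
J.~Reichardt and S.~Bornholdt.
Statistical mechanics of community detection. \emph{Physical Review E}, 74:016110, 2006.

\bibitem[Sauer and Spencer(1978)]{SS78}
N.~Sauer and J.~Spencer.
Edge disjoint placement of graphs. \emph{Journal of Combinatorial Theory, Series B}, 25:295--302, 1978.

\bibitem[Schelling(1971)]{S71}
T.~C. Schelling.
Dynamic models of segregation. \emph{Journal of Mathematical Sociology}, 1:143--186, 1971.

\end{thebibliography}

\end{document}
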